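# Near-Tight Regret Bounds for Power-Constrained Random Hopping against Memory-Bounded Jammers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a long-term power budget, the natural benchmark for channel access is a distribution over the $N$ access strategies. We study the $n$-round bandit regret against the best such distribution, sampled afresh in every round, when a jammer reacts to the last $\theta+1$ strategies. Assume that $\theta$ and the mean powers are known and that some strategy is strictly within budget. For fixed $N$, powers and budget, the minimax regret is
$$\min\{n,\ \theta^{(N+1)/6}n^{2/3},\ \sqrt{n\rho^{-\theta}}\}$$
up to logarithmic factors, where $\rho$ is the share of time that the budget forces onto the cheapest strategy. For fixed $\theta$, with at least $\max\{2,N/2\}$ strategies within budget, it is
$$\min\{n,\ N^{(\theta+1)/2}\sqrt n+N^{1/3}n^{2/3}\}$$
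up to logarithmic factors. In the lower bounds, the jammer decodes the user's hopping distribution from recent hops. The upper bounds combine random learning rates with hopping patterns between which the user can switch at no cost.

**Index Terms:** Cognitive radio, jamming, power budget, policy regret, multi-armed bandits.

## I. Introduction

A cognitive radio that must save energy cannot always settle on its best channels, because they may need too much power. Zhou, Hu, Jiang and Wu [1] model this as a constrained bandit problem. In each of $n$ rounds the user selects $k$ of $K$ channels, so there are $N=\binom Kk$ strategies. The benchmark is the best distribution over strategies whose mean power is within budget. Against a jammer that reacts to the last $\theta+1$ strategies, Theorem 3 of [1] states regret
$$O\big((\theta+1)(k\sqrt{K\ln K})^{2/3}n^{2/3}\big)\tag{1}$$
and budget violation $O(n^{3/4})$.

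Bound (1) comes from the mini-batching theorem of [2], whose competitors repeat one action forever. A distribution, however, can be sampled once and held, or it can be resampled in every round. The two have the same expected loss against an oblivious jammer, and [1] does not distinguish them. Against a jammer with memory they differ.

Sampling once overspends by $\Omega(n)$ whenever the sampled strategy is over budget. Resampling is ordinary random hopping, and its expected overspending is $O(\sqrt n)$. This paper asks how far (1) can be improved, or even retained, for the random-hopping benchmark. Our lower bounds do not address the sample-once reading of [1].

We assume known $n$ and $\theta$, a strategy strictly within budget, and, except in item 4, known mean powers. The contributions are as follows.

1. For fixed $N$, powers and budget, we determine the minimax regret for every $\theta$, up to logarithmic factors. The memory enters the $n^{2/3}$ term as $\theta^{(N+1)/6}$. So the linear factor in (1) can be improved for $N\le4$ and is unattainable for $N\ge6$.

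2. In the same setting, if exactly one strategy is within budget, the rate $n^{2/3}$ can be beaten. The optimal exponent of $n$ moves continuously from $1/2$ to $2/3$ as $\theta/\ln n$ grows.

3. For fixed $\theta$ and at least $\max\{2,N/2\}$ strategies within budget, we determine the dependence on $N$, up to logarithmic factors. The number $N^{\theta+1}$ of possible windows affects only the $\sqrt n$ term. With sufficiently large logarithmic memory and logarithmically many strategies within budget, the regret is linear.

4. Except for the improvement in item 2, these rates persist when the powers are unknown and stochastic, as in [1]. For fixed $N$ and $\theta$ the violation is $\tilde O(n^{2/3})$.

Section II reviews earlier work, and Section III sets up the problem. Sections IV–VI give the algorithm and the results, which are proved in Sections VII and VIII. Section IX has a numerical example, and Section X concludes.

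## II. Related Works

Losses with memory were studied under full information by Merhav et al. [3] and under bandit feedback by Arora, Dekel and Tewari [2]. Dekel, Ding, Koren and Peres [4] proved that the exponent $2/3$ is optimal against constant actions. Our Lemma 1 is their argument with its parameters left free. Richer competitors appear in deterministic Markov decision processes [5], tallying bandits [6], and repeated games with decaying memory [7]. We know of no earlier tight rates for i.i.d. competitors and arbitrary time-varying losses with memory.

Without a budget, one can treat each sequence of period $\theta+1$ as an arm and apply mini-batching. This gives $\tilde O((\theta N^{\theta+1})^{1/3}n^{2/3})$. We replace its exponential dependence on $\theta$ by the optimal polynomial when $N$ is fixed. When $\theta$ is fixed, we reduce the coefficient $N^{(\theta+1)/3}$ to $N^{1/3}$.

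The Shtarkov sum [8] of a class of experts appears in the bandit bound of McMahan and Streeter [9], and Eldowa et al. [10] study a related capacity. For fixed $N$, mini-batching the method of [9] over a net is another route to the rate in Theorem 4. The main new points are the matching lower bounds and Theorems 5 and 6.

We borrow several other tools. Coding by empirical frequencies is used for permutation channels [11]. Mirror descent with a separate learning rate for each arm follows [12]. Sampling by exponential clocks is a channel-simulation technique [13]. The two-point decomposition in Lemma 3 is the classical one from Skorokhod embedding [14].

## III. Problem Formulation

### A. Communication and Jamming Model

Let $N\ge2$, $1\le\theta\le n$ and $w=\theta+1$. In round $t$ the user chooses $I_t\in[N]$. The *window* at round $t$ is $(I_{t-\theta},\dots,I_t)$, shortened if $t\le\theta$.

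As in [1], [2], a $\theta$-memory-bounded jammer fixes in advance functions $\ell_t$ from windows to $[0,1]$. The user suffers and observes the value of $\ell_t$ at its own window. This is the loss averaged over the $k$ channels in use, so our regrets must be multiplied by $k$ to match the units of [1].

### B. Power Budget and Regret

Strategy $i$ has mean power $P(i)\in[0,1]$, and it is *affordable* if $P(i)\le P_o$. We always assume $\min_iP(i)<P_o$. The feasible hopping distributions form the set
$$\mathcal P=\{p:\langle p,P\rangle\le P_o\}.$$
Let $\ell_t(p)$ be the expected loss in round $t$ when all strategies are drawn i.i.d. from $p$. Define
$$\mathrm{Regret}_n=\mathbb E\sum_t\ell_t(I_{t-\theta},\dots,I_t)-\min_{p\in\mathcal P}\sum_t\ell_t(p),$$
$$\mathrm{Violation}_n=\mathbb E\Big[\sum_t(P(I_t)-P_o)\Big]_+ .$$

An algorithm is *admissible* if $\mathbb E\sum_tP(I_t)\le nP_o$ against every jammer. Let $R_n^*$ be the minimax regret of admissible algorithms that know $n,\theta,P$ and $P_o$.

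Let $a^*$ be a cheapest strategy and put
$$\rho=\min_{p\in\mathcal P}p(a^*).$$
If two strategies are affordable, then $\rho=0$ and we read $\rho^{-\theta}$ as $\infty$. Otherwise $\rho=(P'-P_o)/(P'-P(a^*))\in(0,1)$, where $P'$ is the second smallest power.

### C. Types

The *type* of a word in $[N]^w$ is its multiset of entries. Let $\mathcal T$ be the set of types, and let $|\nu|$ be the number of words of type $\nu$. Let $\pi_p$ be the law of the type of $w$ i.i.d. draws from $p$.

For $t>\theta$, let $\bar\ell_t(\nu)$ be the average of $\ell_t$ over the words of type $\nu$. An exchangeable window with type law $A$ has expected loss $\langle A,\bar\ell_t\rangle$. In particular, $\ell_t(p)=\langle\pi_p,\bar\ell_t\rangle$.

Put
$$L=\ln(n|\mathcal T|),\qquad \mathcal S=\sum_{\nu\in\mathcal T}\max_p\pi_p(\nu),$$
where the maximum is over all distributions. The quantity $\mathcal S$ is the Shtarkov sum. The constant types give $\mathcal S\ge N$. For fixed $N$, it is known that $\mathcal S=\Theta(w^{(N-1)/2})$ [15].

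## IV. The HOP-EXP3 Algorithm

The algorithm learns a distribution over hopping *patterns* of two kinds.

A **plain pattern** is a type $e=\nu$. It is played by repeating a uniformly random ordering of $\nu$ for a whole batch of $\tau$ rounds. We set $m_e=\tau$ and $A_e=\delta_\nu$, the point mass at $\nu$.

An **anchored pattern** is a triple $e=(\nu,a,m)$. Here $a$ is a strategy, called the anchor, and $m_e=m\ge4w^2$ is a multiple of $w$. To play it, draw a uniformly random ordering $y$ of $\nu$ and, independently, a uniformly random order of the $w$ positions. Let $z_j$ be the word that agrees with $y$ on the first $j$ positions of that order and equals $a$ elsewhere. Thus $z_0=a\cdots a$ and $z_w=y$. One *excursion* is the concatenation
$$z_1z_2\cdots z_{w-1}\ \underbrace{z_w\cdots z_w}_{m/w-(2w-1)\text{ copies}}\ z_{w-1}\cdots z_1z_0 .\tag{2}$$

An excursion lasts $m$ rounds. Let $B_a(\nu,\cdot)$ be the type law of a uniformly chosen word among the $2w-1$ words outside the brace. We set
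$$A_e=(1-\beta)\delta_\nu+\beta B_a(\nu,\cdot),\qquad\beta=w(2w-1)/m .$$
All excursions with the same anchor end in the same word. The losses during one of them therefore do not depend on which one preceded it.

Each plain pattern forms its own *group*. Anchored patterns with the same $(a,m)$ form one group. The power $P_e$ of a pattern is the expectation under $A_e$ of the average power of a type's entries. For a pattern set $\mathcal E$, let $\mathcal Q$ be the set of distributions $q$ on $\mathcal E$ with $\sum_eq_eP_e\le P_o$.

**Algorithm 1: HOP-EXP3**

*Input:* patterns $\mathcal E$, caps $c_e\in(0,1]$, batch length $\tau$, rate $\eta$.

*Initialization:* Draw independent $U_e\sim\mathrm{Exp}(1)$. Set $\tilde q_{0,e}=c_e/|\mathcal E|$ and
$$\eta_e=\frac{\eta c_e}{c_e+U_e},\qquad D(u,q)=\sum_e\frac{u_e\ln(u_e/q_e)-u_e+q_e}{\eta_e}.$$

*For each batch* $j=1,2,\dots$:

1. Compute $q_j=\arg\min_{q\in\mathcal Q}D(q,\tilde q_{j-1})$.
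2. Draw a group $\Gamma$ with probability $q_j(\Gamma)$. If it is a plain pattern, play it. Otherwise play consecutive independent excursions with patterns drawn from $q_j(\cdot\mid\Gamma)$, entering the first at a uniformly random position. Let $E_t$ be the pattern in use in round $t$.
3. Call the rounds after the first $\theta$ of the batch *clean*. Let $\hat\Lambda_{j,e}$ be the total loss in clean rounds with $E_t=e$, divided by $q_{j,e}$.
4. Set $\tilde q_{j,e}=q_{j,e}\exp(-\eta_e\hat\Lambda_{j,e})$.

We use three versions. Write $s_\nu=\min\{1,\,2\max_p\pi_p(\nu)+1/|\mathcal T|\}$, so that $\sum_\nu s_\nu\le3\mathcal S$.

- **Version A** uses all plain patterns, with $c_\nu=s_\nu$ and $\tau=\lceil(\theta^2n/\mathcal S)^{1/3}\rceil$.
- **Version B** has $\tau=\lceil(\theta^2n/N)^{1/3}\rceil$. It uses all plain patterns and all $(\nu,a,m)$ with $a\in\nu$ and $m=4w^22^i\le\tau$, $i\ge0$. The caps are $c_e=\min\{1,16w^2|\nu|/m_e\}$.
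- **Version C**, for $\rho>0$, uses the patterns $(\nu,a^*,m)$ for all $\nu\in\mathcal T$, with $m=\tau=4w^2\lceil\rho^{-w}\rceil$ and caps $s_\nu$. It first plays $a^*$ for $w+\phi$ rounds, with $\phi$ uniform on $\{0,\dots,m-1\}$. Each batch is then one complete excursion, all of whose rounds count as clean. When no further excursion fits, it plays $a^*$.

Let $V=\sum_ec_em_e$. Let $G$ be the number of anchored groups in Version B, and let $G=0$ otherwise. We take
$$\eta=\sqrt{L/\big(n(LV+\tau G)\big)}.$$
If $\theta\mathcal S>n$, $\theta N>n$ or $m>n$, respectively, the version just plays $a^*$. Its bounds below are then trivial.

## V. Performance Results in Different Regimes

### A. Lower Bounds

Theorems 1–3 hold for every algorithm, even one that ignores the budget. Each asserts that some $\theta$-memory-bounded jammer forces the stated regret.

**Theorem 1.** Fix $N,P,P_o$. There are $C$ and $n_0$ such that, for all $n\ge n_0$ and $1\le\theta\le n$,
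$$\mathrm{Regret}_n\ge(\ln n)^{-C}\min\{n,\ \theta^{(N+1)/6}n^{2/3},\ \sqrt{n\rho^{-\theta}}\}.$$

**Theorem 2.** Fix $\theta$. There are $c>0$ and $n_0$ such that, if $n\ge n_0$ and at least $\max\{2,N/2\}$ strategies are affordable,
$$\mathrm{Regret}_n\ge\frac c{\ln n}\min\{n,\ N^{(\theta+1)/2}\sqrt n+N^{1/3}n^{2/3}\}.$$

**Theorem 3.** If $n\ge100$, $\theta\ge\log_2n+5$, and at least $64\ln(4n)+4$ strategies are affordable, then $\mathrm{Regret}_n\ge n/2$.

### B. Upper Bounds

Theorems 4–6 hold against every $\theta$-memory-bounded jammer, with absolute constants.

**Theorem 4.** Version A is admissible and satisfies
$$\mathrm{Regret}_n=O\big(L(\theta\mathcal S)^{1/3}n^{2/3}\big),\qquad\mathrm{Violation}_n=O(\theta^{1/3}n^{2/3}).$$

**Theorem 5.** Version B is admissible and satisfies
$$\mathrm{Regret}_n=O\big((wL)^{3/2}\sqrt{N^wn}+L(\theta N)^{1/3}n^{2/3}\big),\qquad\mathrm{Violation}_n=O(\theta^{1/3}n^{2/3}).$$

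**Theorem 6.** If $\rho>0$, Version C is admissible and satisfies
$$\mathrm{Regret}_n=O\big(wL\sqrt{\mathcal Sn\rho^{-w}}\big),\qquad\mathrm{Violation}_n=O\big(w\sqrt{n\rho^{-w}}\big).$$

### C. The Minimax Rates

Below, $\tilde\Theta$ hides constants and powers of $\ln n$ that depend only on the fixed parameters.

**Corollary 7.** (a) For fixed $N,P,P_o$, uniformly in $1\le\theta\le n$,
$$R_n^*=\tilde\Theta\big(\min\{n,\ \theta^{(N+1)/6}n^{2/3},\ \sqrt{n\rho^{-\theta}}\}\big).$$
(b) For fixed $\theta$, uniformly over instances with at least $\max\{2,N/2\}$ affordable strategies,
$$R_n^*=\tilde\Theta\big(\min\{n,\ N^{(\theta+1)/2}\sqrt n+N^{1/3}n^{2/3}\}\big).$$

By (a), the regret becomes nearly linear once $\theta$ reaches $n^{2/(N+1)}$. If $\rho>0$ and $\rho^{-\theta}=n^x$, the regret exponent is $\min\{(1+x)/2,\,2/3\}$. A tight budget helps because every competitor must then produce long runs of $a^*$, during which the user can change pattern for free.

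## VI. Unknown Powers and Cooperative Probing

Suppose now, as in [1], that $P$ is unknown. Each use of strategy $i$ reveals an independent sample in $[0,1]$ with mean $P(i)$.

**Corollary 8.** The regret bounds of Theorems 4 and 5 are attainable in this setting, with
$$\mathrm{Violation}_n=O\big((\theta^{1/3}+N^{1/3}\sqrt L)\,n^{2/3}\big).$$

The cooperative scheme of [1] also lets users share observations of other channels. This does not weaken Theorems 1–3. The jammers in their proofs can give all $K$ channels the same realized loss, so observing every channel reveals nothing more.

## VII. Proofs of the Lower Bounds

We use randomized jammers. By averaging, a deterministic jammer does at least as well against any given algorithm. We may also condition on the algorithm's coins and treat it as deterministic.

### A. Decoding Jammers

Consider an $M$-armed bandit player that chooses $X_1,\dots,X_h$ and observes $g_s(X_s)$. Let $J$ be its number of switches, with the first play counted as a switch.

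**Lemma 1** (after [4]). Let $M\ge2$, $d=\lfloor\log_2h\rfloor+1$, $\kappa>0$ and $0<\epsilon\le1/4$, with
$$\epsilon^3\le\kappa M/(2^{10}d^2h).$$
There are a random arm $\chi$ and random losses $g_s:[M]\to[0,1]$ with $0\le g_s(x)-g_s(\chi)\le\epsilon$ such that every player satisfies
$$\mathbb E\Big[\sum_s(g_s(X_s)-g_s(\chi))+\kappa J\Big]\ge\epsilon h/16 .$$

*Proof.* Let $r(s)$ be $s$ with its lowest nonzero binary digit cleared. Put $W_0=0$ and $W_s=W_{r(s)}+\xi_s$, where the $\xi_s$ are independent $\mathcal N(0,\sigma^2)$ and $\sigma^2=1/(256d)$. By [4, Lemma 2], each $W_s$ has at most $d$ summands, and each step lies in at most $d$ of the intervals $(r(s),s]$.

Draw $\chi$ uniformly. Let $g_s(x)$ be $\frac12+W_s-\epsilon\mathbf 1\{x=\chi\}$ clipped to $[0,1]$, and show the player the unclipped value.

Put $H=\epsilon h/(2\kappa)$. Let $F_i$ be the event that $J\le H$ and arm $i$ is played more than $h/2$ times. We claim that $\Pr(F_\chi)\le3/4$. This is trivial if $H<1$. Otherwise, freeze the player at its current arm as soon as it attempts to exceed $H$ switches. The frozen player's observations still determine whether $F_i$ occurs.

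Let $Q_i$ be the law of these observations given $\chi=i$, and let $Q_0$ be their law when no arm is favored. Given the past, observation $s$ is Gaussian with variance $\sigma^2$ under both laws. The two means differ by $\epsilon$ if exactly one of $X_s,X_{r(s)}$ equals $i$, where $X_0$ is a dummy arm, and otherwise they agree.

A difference requires a switch into or out of $i$ within $(r(s),s]$. Each switch involves at most two arms. By the chain rule,
$$\frac1M\sum_i\mathrm{KL}(Q_0\|Q_i)\le\frac{\epsilon^2}{2\sigma^2}\cdot\frac{2dH}M=\frac{128\epsilon^3d^2h}{\kappa M}\le\frac18 .$$
The events $F_i$ are disjoint. Pinsker's and Jensen's inequalities give $\Pr(F_\chi)\le1/M+1/4\le3/4$.

Outside $F_\chi$ we have $\epsilon\,\#\{s:X_s\ne\chi\}+\kappa J\ge\epsilon h/2$, so this quantity has mean at least $\epsilon h/8$. Clipping at step $s$ requires $|W_s|>1/4$, which has probability at most $1/16$. Clipping therefore removes at most $\epsilon h/16$. ∎

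A *$(b,M,\delta)$-code* consists of $p_1,\dots,p_M\in\mathcal P$ and a decoder $\psi:[N]^b\to[M]$. For each $i$, the decoder must map $b$ i.i.d. draws from $p_i$ to $i$ with probability at least $1-\delta$.

**Lemma 2.** There is an absolute constant $C_0\ge4$ with the following property. If a $(b,M,1/n)$-code exists with $M\ge2$, $3b\le\theta+2$ and $n\ge C_0b$, then some jammer forces
$$\mathrm{Regret}_n=\Omega\big(\min\{n,(bM)^{1/3}n^{2/3}\}/\ln n\big).$$

*Proof.* Let $h=\lfloor n/b\rfloor-1$, so that $bh\ge n/2$. Apply Lemma 1 with $\kappa=1$ and $\epsilon=(\min\{M,h\}/h)^{1/3}/(11d)$.

Let $X_s$ be the decoded index of the strategies in rounds $(s-1)b+1,\dots,sb$. For $s\le h$, each of the rounds $sb,\dots,sb+b-1$ has loss
$$\tfrac12\big(g_s(X_s)+\mathbf 1\{X_s\ne X_{s-1}\}\big).$$
All other losses are zero. Each loss depends on at most the last $3b-1\le w$ strategies.

The index $X_s$ is fixed before any loss involving $g_s$ is seen, and the feedback depends on $g_s$ only through $g_s(X_s)$. So the user induces a bandit player.

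When hopping by $p_\chi$, each block is decoded wrongly with probability at most $1/n$. The expected loss of this competitor is therefore at most $\frac b2(\sum_sg_s(\chi)+3h/n+1)$. Hence the regret is at least $\frac b2(\epsilon h/16-4)$.

For large $C_0$ we have $\epsilon h\ge h^{2/3}/(11d)\ge128$. The regret is then at least $b\epsilon h/64$, which is the claimed bound. ∎

### B. Few Strategies

*Proof of Theorem 1.* Since $P(a^*)<P_o$, the projection of $\mathcal P$ onto its first $N-1$ coordinates contains a cube of some side $\gamma>0$. Put
$$b=\lceil\theta/(2C_0)\rceil,\qquad\Delta=2\sqrt{\ln(2Nn)/b}.$$
Take as codewords a grid of spacing $\Delta$ in the cube, and decode by rounding the empirical frequencies. By Hoeffding's inequality, the error is at most $2Ne^{-b\Delta^2/2}\le1/n$. The number of codewords is
$$M=(\lfloor\gamma/\Delta\rfloor+1)^{N-1}.$$

There is a constant $C_1$ such that $\theta\ge C_1\ln n$ implies $\Delta\le\gamma$, and hence $M\ge2$. In that case $M=\Omega((\theta/\ln n)^{(N-1)/2})$, and Lemma 2 gives $\min\{n,\theta^{(N+1)/6}n^{2/3}\}$ up to logarithmic factors.

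Now let $\theta<C_1\ln n$. It suffices to prove the bound $\min\{n^{2/3},\sqrt{n\rho^{-\theta}}\}$ up to logarithmic factors. If $\rho=0$, two affordable point masses form a $(1,2,0)$-code, and Lemma 2 applies.

If $\rho>0$, put $\delta=\rho^\theta$. Let $p_1$ be the point mass at $a^*$, and choose $p_2\in\mathcal P$ with $p_2(a^*)=\rho$.

*Case $\delta\le1/64$.* Apply Lemma 1 to the $h=n-\theta+1$ rounds $t\ge\theta$, with $M=2$ and
$$\epsilon=\frac{\min\{h^{-1/3},(\delta h)^{-1/2}\}}{256d},\qquad\kappa=\min\Big\{1,\frac\epsilon{128\delta}\Big\}.$$
Its hypothesis holds for either value of $\kappa$. Let $X_t=1$ if the last $\theta$ strategies all equal $a^*$, and let $X_t=2$ otherwise. For $t\ge\theta$ charge the loss
$$\tfrac12\big(g_t(X_t)+\kappa\mathbf 1\{X_t\ne X_{t-1}\}\big),$$
and charge zero before. This is a function of the window.

Under $p_\chi$ we have $\Pr(X_t\ne\chi)\le\delta$. So the loss of $p_\chi$ exceeds $\frac12\sum_tg_t(\chi)$ by at most
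$$\tfrac12(\epsilon\delta h+2\kappa\delta h+1)\le\epsilon h/64+\tfrac12 .$$
The user's excess is at least $\epsilon h/32$. The regret is at least $\epsilon h/64-\frac12$, as required.

*Case $\delta>1/64$.* We need only $\Omega(\sqrt n)$. Let $\xi_t$ be independent fair bits. Charge $\xi_t$ if $I_t=a^*$ and $1-\xi_t$ otherwise. The user's expected loss is $n/2$.

With $Y=\sum_t(\xi_t-\frac12)$, the better of $p_1,p_2$ has loss $n/2+\rho Y-(1-\rho)|Y|$. So the regret is at least $(1-\rho)\mathbb E|Y|=\Omega(\sqrt n)$. ∎

### C. Many Strategies

*Proof of Theorem 2.* Let $N_0$ strategies be affordable. Their point masses form a $(1,N_0,0)$-code, so Lemma 2 gives $\Omega(\min\{n,N^{1/3}n^{2/3}\}/\ln n)$.

Put $M=\binom{N_0}w$ and $\omega=w!/w^w$. If $M<4/\omega$, then $N$ is bounded in terms of $\theta$ and we are done.

Otherwise we use the standard argument of [16]. Let $\chi$ be a uniformly random $w$-set of affordable strategies. Call a round a *hit* if its window is an ordering of $\chi$. The loss is a fresh Bernoulli variable with mean $\frac12-\epsilon$ on hits and $\frac12$ otherwise, where
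$$\epsilon=\tfrac\omega8\min\{1,\sqrt{M/n}\}.$$

Each round is a hit for at most one set, and $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12-\epsilon))\le4\epsilon^2$. Compare with the jammer whose means are all $\frac12$. The chain rule and Pinsker's inequality bound the user's expected number of hits by
$$n/M+n\epsilon\sqrt{2n/M}\le\omega n/2 .$$

Uniform hopping on $\chi$ is feasible. For $n\ge4\theta$ it has $\omega(n-\theta)\ge3\omega n/4$ expected hits. So the regret is at least $\frac{\omega^2}{32}\min\{n,\sqrt{Mn}\}$. Since $M=\Omega(N^w)$, the larger of the two bounds proves the theorem. ∎

*Proof of Theorem 3.* Take any $(b,M,\delta)$-code with $b\le w$ and a uniform $\chi\in[M]$. Charge $0$ when the last $b$ strategies decode to $\chi$, and $1$ otherwise.

On all-ones feedback the user visits at most $n$ indices. So it ever sees a zero with probability at most $n/M$. Comparing with $p_\chi$ gives
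$$\mathrm{Regret}_n\ge(1-\delta)(n-b+1)-n^2/M.\tag{3}$$

Let $M=4n$, $s=\lceil16\ln M\rceil$ and $b=\lceil\log_2(32n)\rceil\le w$. Split $4s$ affordable strategies into $s$ quadruples. Form $M$ random sets, each containing one uniform element of every quadruple. Two sets share more than $s/2$ elements with probability at most $e^{-s/8}\le M^{-2}$, so some outcome has no such pair.

Let $p_i$ be uniform on the $i$th set, and decode to the first set containing all $b$ symbols. The error is at most $M2^{-b}\le1/8$. For $n\ge100$ we have $n\ge7(b-1)$, and (3) is at least $n/2$. ∎

## VIII. Proofs of the Upper Bounds

### A. Random Learning Rates

Only patterns with small clocks $U_e$ are learned quickly. The next lemma moves a competitor onto such patterns without changing its power.

**Lemma 3.** For every distribution $\mu$ on $\mathcal E$ there is a random distribution $u$ on the support of $\mu$, determined by the clocks and an independent coin, such that
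$$\sum_eu_eP_e=\sum_e\mu_eP_e\ \text{ always},\qquad\mathbb Eu=\mu,\qquad\mathbb E\sum_{e:\mu_e>0}\frac{u_eU_e}{\mu_e}\le4 .$$

*Proof.* For a distribution $\lambda$, the *race* $e=\arg\min_fU_f/\lambda_f$ has law $\lambda$. The minimum is $\mathrm{Exp}(1)$ and independent of $e$, so $\mathbb E[U_e\mid e]=\lambda_e$.

Put $x_e=P_e-\sum_f\mu_fP_f$. If $x$ vanishes on the support of $\mu$, let $u$ be the point mass at the winner of the race for $\mu$.

Otherwise split the support into $\mathcal E_+=\{x>0\}$ and $\mathcal E_-=\{x\le0\}$. Let $Z=\sum_{\mathcal E_+}\mu_ex_e=\sum_{\mathcal E_-}\mu_f|x_f|$. On $\mathcal E_+\times\mathcal E_-$ consider the law
$$\frac{\mu_e\mu_f(x_e+|x_f|)}Z=\mu(\mathcal E_-)\,\frac{\mu_ex_e}Z\,\frac{\mu_f}{\mu(\mathcal E_-)}+\mu(\mathcal E_+)\,\frac{\mu_e}{\mu(\mathcal E_+)}\,\frac{\mu_f|x_f|}Z .$$

This is a mixture of two product laws. Choose the component by the coin, and draw $e$ and $f$ by races. The races use disjoint clocks and so are independent. Set
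$$u_e=\frac{|x_f|}{x_e+|x_f|},\qquad u_f=\frac{x_e}{x_e+|x_f|}.$$
Then $\langle u,x\rangle=0$, and summing against the displayed law gives $\mathbb Eu=\mu$.

Let $\bar\lambda$ be the sum of the four marginal laws above, so it has total mass $4$. Conditioning on the coin and the two winners gives $\mathbb E[u_gU_g]\le\mu_g\bar\lambda_g$ for every $g$. Divide by $\mu_g$ and sum. ∎

**Lemma 4.** Suppose that, given the clocks and the past, $\hat\Lambda_j\ge0$ has a fixed mean $\Lambda_j$. If $\mu\in\mathcal Q$ and $\mu_e\le c_e$ for all $e$, then
$$\mathbb E\sum_j\langle q_j-\mu,\Lambda_j\rangle\le O(L/\eta)+\frac12\,\mathbb E\sum_{j,e}\eta_eq_{j,e}\hat\Lambda_{j,e}^2 .$$
Moreover, $\eta_e\le\eta$ and $\mathbb E\eta_e=O(\eta Lc_e)$.

*Proof.* Each version has a pattern that plays only $a^*$. Hence $\mathcal Q$ contains a strictly positive point, and all entropic projections $q_j$ are strictly positive. In each version, $\ln(|\mathcal E|/c_e)=O(L)$.

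Take $u$ from Lemma 3, so that $u\in\mathcal Q$. The Pythagorean inequality for Bregman projections and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
$$D(u,\tilde q_j)-D(u,\tilde q_{j-1})\le D(u,\tilde q_j)-D(u,q_j)\le\langle u-q_j,\hat\Lambda_j\rangle+\frac12\sum_e\eta_eq_{j,e}\hat\Lambda_{j,e}^2 .$$

Sum over $j$ and take expectations. Since $u$ is determined before play and $\Lambda_j$ is fixed, $\mathbb E\langle u,\hat\Lambda_j\rangle=\langle\mu,\Lambda_j\rangle$. By Lemma 3 and $\mu\le c$, the initial divergence satisfies
$$\mathbb ED(u,\tilde q_0)\le\frac1\eta\,\mathbb E\sum_e\Big(1+\frac{U_e}{c_e}\Big)\Big(u_e\ln\frac{|\mathcal E|}{c_e}+\frac{c_e}{|\mathcal E|}\Big)\le\frac{5\max_e\ln(|\mathcal E|/c_e)+2}\eta .$$

Finally, splitting the integral at $U_e=1$ gives $\mathbb E\eta_e\le\eta c_e(\ln(1+1/c_e)+1)$. ∎

### B. Exact Imitation of Random Hopping

The next two lemmas show that a mixture of excursions reproduces the window law of i.i.d. hopping exactly. This includes the rounds spent travelling to and from the anchor.

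**Lemma 5.** Let an excursion of pattern $e$ be preceded by $z_0$. The window ending at a uniformly random round of the excursion is exchangeable and has type law $A_e$.

*Proof.* Let two words $z,z'$ agree outside position $i$. For $1\le r\le w$, let the $r$th rotation of a word be the cyclic rotation that ends at position $r$.

When $z'$ follows $z$, the window ending at position $r$ of $z'$ is the $r$th rotation of $z'$ if $r\ge i$, and of $z$ if $r<i$. When $z$ follows $z'$, the two cases are exchanged. Together, the two transitions produce every rotation of $z$ once and every rotation of $z'$ once.

In (2), each pair $z_{j-1},z_j$ is traversed once in each direction. Each transition from $z_w$ to itself produces every rotation of $z_w$ once. So the windows of the excursion are exactly the rotations of its words, counted with multiplicity. Each $z_j$ is exchangeable, and a uniformly chosen word has type law $A_e$. ∎

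**Lemma 6.** Let $\mathcal T'$ be a set of types closed under overwriting entries by $a$. Let $\pi$ be the unnormalized restriction of $\pi_p$ to $\mathcal T'$. If $m\ge4w^2p(a)^{-w}$, there is a measure $\mu$ with $0\le\mu\le2\pi$ and
$$\sum_\nu\mu(\nu)A_{(\nu,a,m)}=\pi .$$

*Proof.* If $\nu\sim\pi_p$, then $y$ is an i.i.d. word. Given the order of positions, $z_j$ has the law of an i.i.d. word conditioned on $w-j$ specified entries being $a$. That event has probability at least $p(a)^w$. Hence $\pi_pB_a\le p(a)^{-w}\pi_p$. By closure, $\pi B_a\le p(a)^{-w}\pi$ as well.

We have $\beta\le p(a)^w/2\le1/2$. So the map
$$\mu\mapsto\frac{\pi-\beta\mu B_a}{1-\beta}$$
sends the box $\{0\le\mu\le2\pi\}$ into itself. By Brouwer's theorem it has a fixed point, which satisfies $(1-\beta)\mu+\beta\mu B_a=\pi$. ∎

### C. Regret and Violation

**Lemma 7.** In Version A or B, suppose that every $p\in\mathcal P$ admits weights $0\le\mu_e\le c_e$ with $\sum_e\mu_eA_e=\pi_p$. Then the algorithm is admissible, $\mathrm{Violation}_n\le\sqrt{\tau n}$, and
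$$\mathrm{Regret}_n=O\big(L\sqrt{nV}+\sqrt{nL\tau G}+\theta n/\tau\big).$$

*Proof.* Such a $\mu$ has total mass one and power $\langle p,P\rangle$, so $\mu\in\mathcal Q$.

Condition on the clocks and on the play before batch $j$. In each round of the batch, $\Pr(E_t=e)=q_{j,e}$. Given $E_t=e$, a clean window is exchangeable with type law $A_e$. This is immediate for plain patterns. For anchored ones it follows from Lemma 5 and the uniform entry position. Therefore $\hat\Lambda_{j,e}$ has mean
$$\Lambda_{j,e}=\sum_{t\text{ clean in batch }j}\langle A_e,\bar\ell_t\rangle .$$
On the clean rounds, the user's expected loss is $\langle q_j,\Lambda_j\rangle$ and the loss of $p$ is $\langle\mu,\Lambda_j\rangle$. There are at most $2n/\tau$ batches, so the other rounds cost at most $2\theta n/\tau$.

For a plain pattern, $q_{j,e}\mathbb E\hat\Lambda_{j,e}^2\le\tau^2=\tau m_e$. Now let $e$ be anchored, in group $\Gamma$. At most $\tau m_e$ ordered pairs of rounds share an excursion, and different excursions have independent patterns given $\Gamma$. Hence
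$$q_{j,e}\,\mathbb E\hat\Lambda_{j,e}^2\le\frac1{q_{j,e}}\sum_{t,t'}\Pr(E_t=E_{t'}=e)\le\tau m_e+\tau^2\frac{q_{j,e}}{q_j(\Gamma)} .$$

The last term sums to $\tau^2$ over each anchored group. Lemma 4 now bounds the regret on clean rounds by
$$O\big(L/\eta+\eta n(LV+\tau G)\big).$$
Our choice of $\eta$ gives the claimed regret.

Given the past, each round of batch $j$ has expected power $\sum_eq_{j,e}P_e\le P_o$. This proves admissibility. The centered batch totals of power are martingale differences whose variances sum to at most $\tau n$, which bounds the violation. ∎

*Proof of Theorem 4.* Take $\mu=\pi_p$. We have $V\le3\tau\mathcal S$ and $G=0$. Substitute $\tau$ into Lemma 7. ∎

*Proof of Theorem 5.* Fix $p\in\mathcal P$ and rank the strategies by decreasing probability, breaking ties in a fixed way. Let $\mathcal T_a$ be the set of types whose highest-ranked member is $a$. These sets partition $\mathcal T$, and $\mathcal T_a$ is closed under overwriting by $a$. If $p(a)=0$, then $\mathcal T_a$ has no mass.

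If $p(a)>0$, let $m_a$ be the least number of the form $4w^22^i$ that is at least $4w^2p(a)^{-w}$. Then $m_a\le8w^2p(a)^{-w}$. So for $\nu\in\mathcal T_a$,
$$\pi_p(\nu)\le|\nu|\,p(a)^w\le8w^2|\nu|/m_a .\tag{4}$$
Thus a type that needs long excursions has a correspondingly small probability.

If $m_a\le\tau$, represent the restriction of $\pi_p$ to $\mathcal T_a$ by the patterns $(\nu,a,m_a)$, using Lemma 6. If $m_a>\tau$, represent it by plain patterns. By (4), the weights respect the caps in both cases.

There are at most $\log_2n$ excursion lengths and at most $w$ anchors per type. Also $\sum_\nu|\nu|=N^w$. Therefore $V=O(w^3N^wL)$ and $G=O(NL)$. Substitute these bounds and $\tau$ into Lemma 7. ∎

*Proof of Theorem 6.* Every $p\in\mathcal P$ has $p(a^*)\ge\rho$. Lemma 6 with $\mathcal T'=\mathcal T$ gives $\mu\in\mathcal Q$ with $\mu\le c$ and $\sum_e\mu_eA_e=\pi_p$.

Condition on $\phi$. Every excursion is preceded by $z_0$, so the expected loss $\Lambda_{j,e}$ of pattern $e$ in batch $j$ is a fixed number. The estimate $\hat\Lambda_{j,e}$ is unbiased, and $q_{j,e}\mathbb E\hat\Lambda_{j,e}^2\le m^2$. There are at most $n/m$ batches, and $V\le3m\mathcal S$. By Lemma 4,
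$$\mathbb E\sum_j\langle q_j-\mu,\Lambda_j\rangle=O(L\sqrt{nm\mathcal S}).$$

Now average over $\phi$. Each round occupies any given position of a complete excursion with probability at most $1/m$. Losses are nonnegative, so Lemma 5 gives
$$\mathbb E_\phi\sum_j\langle\mu,\Lambda_j\rangle\le\sum_t\ell_t(p).$$
At most $3m\le3\sqrt{mn}$ rounds lie outside excursions. Since $m\le8w^2\rho^{-w}$, the regret bound follows.

Each excursion has conditional expected power at most $mP_o$, and all other rounds use $a^*$. As in Lemma 7, the algorithm is admissible and its violation is at most $\sqrt{mn}$. ∎

*Proof of Corollary 7.* The lower bounds are Theorems 1 and 2. Playing $a^*$ gives $R_n^*\le n$.

For (a), we have $L=O(\ln n)$ and $(\theta\mathcal S)^{1/3}=O(\theta^{(N+1)/6})$, so Theorem 4 gives the second term. The third term matters only when $\rho^{-\theta}\le n$. Then $\theta=O(\ln n)$, so the factor $wL\sqrt{\mathcal S}$ in Theorem 6 is polylogarithmic.

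For (b), we may assume $N\le n$. Then $L=O(\ln n)$, and Theorem 5 applies. ∎

*Proof of Corollary 8.* First play each strategy $s=\lceil(n/N)^{2/3}\rceil$ times. If $N>n$ or $Ns\ge n$, the claims are trivial. Let $\hat P$ be the vector of empirical means minus $\zeta=\sqrt{\ln(nN)/s}$. By Hoeffding's inequality, $P-2\zeta\le\hat P\le P$ with probability at least $1-1/n$.

On this event, $a^*$ is strictly within budget for $\hat P$, and every $p\in\mathcal P$ is feasible for $\hat P$. Run Version A or B with $\hat P$ on the remaining rounds. If no strategy is strictly within budget for $\hat P$, play arbitrarily.

The regret grows by at most $Ns+1$, and the violation by at most $Ns+2\zeta n+1$. Finally, $Ns\le2N^{1/3}n^{2/3}$, $\zeta n\le N^{1/3}n^{2/3}\sqrt L$ and $\mathcal S\ge N$. ∎

## IX. Implementation Issues and a Numerical Example

HOP-EXP3 stores $O(w|\mathcal T|\ln n)$ weights, which is polynomial when either $N$ or $\theta$ is fixed. Each batch requires one convex projection with two linear constraints.

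The experiments of [1] use $K=32$, $k=4$, memory $\theta=20$, and runs of $n=2\cdot10^7$ rounds. Suppose that all $N=35960$ strategies are affordable, and identify $181^2$ of them with the plane $\mathbb F_{181}^2$. Take as codewords the uniform distributions on the graphs of the $M=181^4$ polynomials of degree at most three.

Four distinct points determine the polynomial. A window of 21 draws has fewer than four distinct points with probability at most $\binom{181}3(3/181)^{21}<10^{-30}$. By (3), every algorithm can be forced to have regret at least $0.98\,n$ against random hopping at these parameters.

## X. Conclusion

A power budget makes the benchmark a distribution, and a jammer with memory can react to how that distribution is sampled. For the random-hopping benchmark, Corollary 7 gives the minimax regret up to logarithmic factors in two regimes. One has a fixed set of strategies and powers. The other has a fixed memory and many affordable strategies. We have not determined the sharp rate when $N$ and $\theta$ grow together below the range of Theorem 3, or whether Theorem 6 extends to unknown powers.
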